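# The Memory Cost of Solving One-Sided Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for one-sided partially observable stochastic games (POSGs) store beliefs and α-vectors, each with one entry for every one of the $N$ states. In POMDPs these vectors are only a convenience: if the horizon and the numbers of actions and observations are polylogarithmic in $N$, the value can be approximated in polylogarithmic memory. We ask how much memory is needed against an informed opponent. In the same regime, we show that (1) polylogarithmic memory still suffices if player 1 receives no observations, (2) $N\,\mathrm{polylog}\,N$ bits and quasi-polynomial time suffice in general, and (3) for every $\delta>0$, games with $\ell^{1+\delta}$ states simulate all quasi-polynomial computations that use $\ell$ bits of memory. Consequently, no deterministic quasi-polynomial solver uses $N^{1-\delta}$ bits, even at constant precision, unless every problem solvable in time $2^{O(n)}$ is solvable in space $2^{\beta n}$ for every $\beta>0$.

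## Introduction

A defender who plans against the worst case may assume that the attacker sees everything. Horák, Bošanský, and Pěchouček (2017) formalized this assumption as *one-sided POSGs* and extended heuristic search value iteration (HSVI) to them. Their model generalizes pursuit-evasion games, where the defender learns nothing until the capture, by allowing arbitrary observations.

The state spaces of such games grow exponentially with the number of units, so even one belief may be too large to store. In POMDPs this obstacle can be removed. A depth-first search over histories can recompute any entry of a belief when it is needed, using memory polynomial in the horizon and in $\log N$. The same approach is not available in a game, because the next belief depends on a strategy of the opponent that has yet to be computed. We therefore ask: *must a solver for one-sided POSGs have room for a whole belief?*

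Our main contribution is to determine the exponent of $N$ in the required memory, under a standard complexity assumption. First, we show that the exponent is 0 for games without observations, as it is for POMDPs. Second, we show that it is at most 1 in general. Third, we give an unconditional reduction that converts $\ell$ bits of memory into about $\ell^{1+\delta}$ states, with a horizon polynomial in the *logarithm* of the running time. Finally, we apply this reduction repeatedly to a hypothetical solver and conclude that the exponent 1 cannot be lowered. The step from pursuit-evasion to general observations thus raises the memory requirement from polylogarithmic to almost linear.

## Related Work

The theory of one-sided POSGs is developed in full by Horák et al. (2023). To save memory, Horák et al. (2019) replace beliefs by vectors of low dimension. Our result limits what any such scheme can guarantee on all games.

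One-sided POSGs inherit PSPACE-hardness from POMDPs (Papadimitriou and Tsitsiklis 1987), and Bovy et al. (2026) classify many multi-environment subclasses. These results allow a horizon as large as the state space, so they do not distinguish memory spent on beliefs from memory spent on histories. Reif (1984) stores a tape in the knowledge of an uninformed player, but his players write out every configuration. Our games end long before one configuration could be written.

The closest work is by Feige and Kilian (1997), who showed that refereed games of polynomial length capture exponential time. Their referee has a private channel to each player, which one-sided games do not allow. Moreover, hardness for a time class does not determine the exponent of the memory. Our lower bound needs a reduction in which the whole state has room for just one tape address.

We borrow several tools:

- bisection of a computation, from refereed games (Feige and Kilian 1997; Canetti, Riva, and Rothblum 2013);
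- reduction of a polynomial claim one variable at a time (Lund et al. 1992);
- checking table entries against one secret evaluation along a curve (Beaver and Feigenbaum 1990; Chakrabarti et al. 2015);
- checking a recited string at a secret index (Reif 1984), and the standard cut-and-choose test.

The main new ingredient is *relocation*, which reveals a secret address while replacing it by a fresh one in the same register.

Our upper bounds adapt known methods. Small-space evaluation of POMDPs is classical (see Mundhenk et al. 2000). The case without observations combines multiplicative weights (Freund and Schapire 1999) with recomputation, as in Gutoski and Wu (2013). The general algorithm is a recursive form of the decomposition of Burch, Johanson, and Bowling (2014).

## One-Sided POSGs and Their Solvers

A game consists of finite sets $\mathcal S,\mathcal A_1,\mathcal A_2,\mathcal O$, transitions $\mathcal T$, rewards $\mathcal R$, a discount factor $\gamma<1$ and an initial belief $b^0$. In state $s$ the players simultaneously choose $a\in\mathcal A_1$ and $a'\in\mathcal A_2$. Player 2 pays $\mathcal R(s,a,a')$ to player 1, and the observation and the next state are drawn from $\mathcal T_{s,a,a'}(o,s')$. Player 1 (he) sees only his actions and observations. Player 2 (she) sees the entire past and the current state. We scale rewards to $[0,1-\gamma]$, so the value $v^*(b^0)$ lies in $[0,1]$.

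**Definition 1** (Resources)**.** *Let $N=|\mathcal S|$. Let $D$ be the maximum of $1/(1-\gamma)$, $\log_2N$, $|\mathcal A_1|$, $|\mathcal A_2|$, $|\mathcal O|$ and the bit lengths of the individual rational numbers describing the game. A family of games is* short *if $D\le(\log N)^{O(1)}$. A* solver *with precision $\epsilon$ is a deterministic algorithm with read-only access to the tables of the game that outputs $v^*(b^0)\pm\epsilon$. Its* memory *is the number of working bits it uses.*

We use unnormalized beliefs $b\in\mathbb R_{\ge0}^{\mathcal S}$. For $\pi:\mathcal S\to\Delta(\mathcal A_2)$, put

$$b^{\pi,a,o}(s')=\sum_{s,a'}b(s)\pi(s,a')\mathcal T_{s,a,a'}(o,s').$$

Let $V_t$ be the value of the game cut off after $t$ stages, extended homogeneously. The value backup (Horák, Bošanský, and Pěchouček 2017; Horák et al. 2023) states that $V_0=0$ and $V_t(b)=\min_\pi\max_a q_t(b,\pi,a)$, where

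$$q_t(b,\pi,a)=\sum_{s,a'}b(s)\pi(s,a')\mathcal R(s,a,a')+\gamma\sum_oV_{t-1}(b^{\pi,a,o}).$$

The function $V_t$ is a supremum of linear functions with coefficients in $[0,1]$, so it is 1-Lipschitz in $\|\cdot\|_1$. For $T=\lceil\ln(2/\epsilon)/(1-\gamma)\rceil$ we have $|V_T(b^0)-v^*(b^0)|\le\epsilon/2$.

We also use the regret bound for *Hedge* (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Suppose that each of $K$ options is chosen with probability proportional to $e^{-\eta Z}$, where $Z$ is its cumulative loss and individual losses lie in $[0,1]$. Then the regret after $I$ iterations is at most $(\ln K)/\eta+\eta I/8$. For $I=\lceil2\ln(2K)/\eta^2\rceil$, the average regret is therefore at most $\eta$.

## Upper Bounds on Memory

### Games without an Opponent or without Observations

The case $|\mathcal A_2|=1$ is a POMDP. The case $|\mathcal O|=1$ covers pursuit-evasion games and patrolling games without alarms, since an observation that only announces the end of the game can be omitted.

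**Theorem 1.** *Games with $|\mathcal A_2|=1$ or $|\mathcal O|=1$ have a solver with memory $\mathrm{poly}(D,1/\epsilon)$.*

*Proof.* In this proof, "polynomial" means polynomial in $D$ and $1/\epsilon$. A play of $T$ stages has polynomial length. Let its weight $W$ be the probability of its chance moves times its discounted reward. There are exponentially many plays, so polynomially many bits per term make the rounding errors in the sums below negligible.

If $|\mathcal A_2|=1$, then

$$V_T(b^0)=\max_{a_1}\sum_{o_1}\cdots\max_{a_T}\sum_{o_T}\ \sum_{s_0,\dots,s_T}W,$$

and depth-first evaluation uses polynomial memory.

If $|\mathcal O|=1$, the pure strategies of player 1 are the sequences in $\mathcal A_1^T$. A best response to a distribution $\mu$ over them has value

$$\sum_{s_0}\min_{a'_1}\sum_{a_1,s_1}\cdots\min_{a'_T}\sum_{a_T,s_T}\mu(a_1,\dots,a_T)\,W.$$

Given access to $\mu$, depth-first evaluation finds this value and the minimizing action at any history. It therefore also finds the payoff of any sequence against this best response.

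Run Hedge over $\mathcal A_1^T$ against successive best responses, with $\eta=\epsilon/4$ and loss equal to one minus the payoff. The number $I$ of iterations is polynomial. Each best-response value is at most $V_T(b^0)$. By the regret bound, their average is at least $V_T(b^0)-\eta$.

The distributions and best responses need not be stored. Each of their entries is computable in polynomial memory from entries of earlier ones, which we recompute on demand. This recursion has depth $O(I)$. □

### Depth-First Value Backup

For general games, we keep one belief and a few tables at each level of a recursion. Fix a power of two $\eta<1$. For $x\ge0$, let $\lfloor x\rfloor_\eta$ be a nonnegative dyadic number in $[x-\eta,x]$ with $O(\log(1/\eta))$ fractional bits. Vectors are rounded entrywise.

> **procedure** Solve$(b,t)$
> 1. If $t=0$, return the zero vector.
> 2. Set $Z(s,a')\leftarrow0$ for all $s,a'$.
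> 3. Repeat $I=\lceil2\ln(2|\mathcal A_2|)/\eta^2\rceil$ times:
>    - For each $s$, let $\pi(s,\cdot)$ be a dyadic distribution within $\eta$, in $\|\cdot\|_1$, of the Hedge distribution for $Z(s,\cdot)$.
>    - For each $a,o$, set $\alpha^{a,o}\leftarrow\text{Solve}(\lfloor b^{\pi,a,o}\rfloor_\eta,\,t-1)$.
>    - Set $g_a(s,a')\leftarrow\lfloor\mathcal R(s,a,a')+\gamma\sum_{o,s'}\mathcal T_{s,a,a'}(o,s')\alpha^{a,o}(s')\rfloor_\eta$.
>    - Choose $a$ maximizing $\sum_{s,a'}b(s)\pi(s,a')g_a(s,a')$, and set $Z\leftarrow Z+g_a$.
> 4. Return $\alpha(s)=\lfloor\min_{a'}Z(s,a')/I\rfloor_\eta$.
>
> **Algorithm 1:** Depth-first value backup

**Lemma 1.** *If $\|b\|_1\le1$, then Solve$(b,t)$ returns $\alpha\in[0,1]^{\mathcal S}$ such that (i) $\langle\alpha,\tilde b\rangle\le V_t(\tilde b)$ for all $\tilde b\ge0$, and (ii) $\langle\alpha,b\rangle\ge V_t(b)-e_t$, where $e_t=5tN|\mathcal O|^t\eta$.*

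*Proof.* We use induction on $t$, the case $t=0$ being trivial. By the scaling of rewards, all entries of $g_a$ and $\alpha$ lie in $[0,1]$.

For (i), let $\tilde\pi$ attain the minimum in the backup at $\tilde b$. By induction, every table $g_a$ satisfies

$$\sum_{s,a'}\tilde b(s)\tilde\pi(s,a')g_a(s,a')\le q_t(\tilde b,\tilde\pi,a)\le V_t(\tilde b).$$

The bound $V_t(\tilde b)$ then holds for the average $Z/I$ as well. Replacing $\tilde\pi$ by the minimizing actions only decreases the left side.

For (ii), induction and the Lipschitz property give

$$\langle\alpha^{a,o},b^{\pi,a,o}\rangle\ge V_{t-1}(b^{\pi,a,o})-e_{t-1}-N\eta.$$

Since $\max_aq_t(b,\pi,a)\ge V_t(b)$, the maximum found in each iteration is at least $V_t(b)-|\mathcal O|(e_{t-1}+N\eta)-\eta$. Apply the regret bound at each state and weight the results by $b$. The regret, the rounding of $\pi$ and the final rounding each cost at most $\eta$. The total error is at most $|\mathcal O|(e_{t-1}+N\eta)+4\eta\le e_t$. □

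**Theorem 2.** *One-sided POSGs have a solver with memory $N\cdot\mathrm{poly}(D,\log(1/\epsilon))$ and time $2^{\mathrm{poly}(D,\log(1/\epsilon))}$.*

*Proof.* Take the largest power of two $\eta$ with $6TN|\mathcal O|^T\eta\le\epsilon/2$. Put $b=\lfloor b^0\rfloor_\eta$ and output $\langle\text{Solve}(b,T),b\rangle$. By Lemma 1 the error is at most $e_T+N\eta+\epsilon/2\le\epsilon$.

Each of the $T$ levels stores $N\,\mathrm{poly}(D)$ numbers of $\mathrm{poly}(D,\log(1/\epsilon))$ bits. Long sums are evaluated by rounding each term down with $O(D)$ extra bits. There are at most $(1+I|\mathcal A_1||\mathcal O|)^T$ calls. □

## Simulating a Computation by a Game

We now show that games can express essentially every computation within the resources of Theorem 2. The state will contain a secret position $r$ and one symbol $y$. When player 2 plays honestly, $y$ is the entry at position $r$ of an encoded tape. A single state then holds almost nothing of the tape, while the belief of player 1 holds all of it.

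### Encoding of Configurations

Fix a deterministic one-tape machine $M$ and $\delta>0$, where we may assume that $1/\delta$ is an integer. Suppose that on an input $\xi$ of length $n$, the machine uses at most $\ell$ cells and halts within $2^k$ steps, with $2\le n\le\ell\le2^k$.

We attach the control state to the scanned symbol. Increasing $k$ by a constant, we may assume that $k$ exceeds the size of the resulting alphabet, and that $M$ halts with one of two symbols, $\mathsf{acc}$ or $\mathsf{rej}$, in cell 0. Halting configurations repeat forever.

Let $h=(48k^4)^{1/\delta}$, and let $m\le k$ be the least integer with $h^m\ge\ell$. Choose a prime $p\in[24k^4h,\,48k^4h]$ and let $\mathbb F=\mathbb Z_p$. Then

$$p^m\le(h\ell)^{1+\delta},\qquad \frac{3m(h-1)}{p-3}\le\kappa:=\frac1{8k^3}.\tag{1}$$

Regard the tape as cyclic of length $h^m$, and the symbols as elements of $\mathbb F$, with the blank equal to 0. The configurations $C_t$ obey a local rule

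$$C_{t+1}(u)=f\big(C_t(u-1),C_t(u),C_t(u+1)\big),$$

which we extend by zero to a function $f:\mathbb F^3\to\mathbb F$.

Identify a cell $u$ with its base-$h$ digits $(u_1,\dots,u_m)$, least significant first. Let $P_t:\mathbb F^m\to\mathbb F$ be the unique polynomial of degree less than $h$ in each variable that agrees with $C_t$ on the cells.

### Rules of a Bout

The game is a sequence of *bouts*, each ending with a score for player 1. The state holds a *position* $r\in\mathbb F^m$, a *fingerprint* $y\in\mathbb F$, a *claim* $c\in\mathbb F$, an *audit register*, and a constant number of other small registers.

The rules also refer to times $lo<hi$ and a *disputed point* $d\in\mathbb F^m$. These are determined by the history of player 1 and are **not** stored in the state. The intended meaning of the registers is

$$y=P_{lo}(r),\qquad c=P_{hi}(d).\tag{2}$$

Moves are made one at a time. Player 1 observes only what is explicitly shown to him, and player 2 observes everything.

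**Setup.** Chance draws $r\in\mathbb F^m$, $i\in\{1,\dots,m\}$ and $\tau\in\mathbb F\setminus\{-1,0,1\}$ uniformly and independently. The game sets $y=P_0(r)$ and $c=\mathsf{rej}$, and sets the audit register to 0. Initially $lo=0$, $hi=2^k$ and $d=(0,\dots,0)$.

**Bisection.** There are $k$ rounds, each consisting of at most $2k$ attempts. Put $mid=(lo+hi)/2$. In an attempt, player 2 secretly enters $z\in\mathbb F$, which we call *correct* if $z=P_{mid}(r)$. Player 1 then chooses one of two options.

- *Accept.* Set $y\leftarrow z$ and $lo\leftarrow mid$. The round ends.
- *Open.* Write $r^{\rm old}$ for the current position. The game saves the single coordinate $r^{\rm old}_i$ and performs a relocation, described next, which shows $r^{\rm old}$ to player 1. He is then shown $z$, and he either *disputes* or *passes*.
  - A dispute sets $c\leftarrow z$, $d\leftarrow r^{\rm old}$ and $hi\leftarrow mid$, puts $r_i^{\rm old}$ in the audit register, and ends the round.
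  - A pass starts the next attempt. After $2k$ passes in one round, the bout ends with score 0.

**Relocation.** This consists of steps $j=1,\dots,m$. In step $j$, chance secretly draws a uniform $\rho\in\mathbb F$, and player 2 secretly enters $y'\in\mathbb F$. Player 1 then chooses one of two options.

- *Continue.* He is shown $r_j$. Then $r_j\leftarrow\rho$ and $y\leftarrow y'$.
- *Inspect.* He is shown all coordinates of $r$ except $r_j$, and enters a univariate polynomial $g$ of degree less than $h$. The bout ends with score

$$\mathbf 1[g(r_j)=y]-\mathbf 1[g(\rho)=y'].\tag{3}$$

**Verdict.** After $k$ rounds, $hi=lo+1$. The players now select a cell $u$ digit by digit. For $j=1,\dots,m$:

1. Player 1 enters $\tilde d_j\in\mathbb F$. If $j=i$ and $\tilde d_j$ differs from the audit register, he is flagged.
2. Player 2 shows him values $c_0,\dots,c_{h-1}$, one by one. He selects one immediately after seeing it, the last by default. Its index is $u_j$. She is flagged unless the polynomial of degree less than $h$ with these values at $0,\dots,h-1$ takes the value $c$ at $\tilde d_j$. Then $c\leftarrow c_{u_j}$.
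3. Let $\psi_j$ be the polynomial of degree at most 2 whose value at $e\in\{-1,0,1\}$ is the $j$-th digit of $u+e$. It is determined by $u_j$ and two carry bits. Player 1 is shown
$$w_j=\frac{r_j-\psi_j(\tau)}{\tau^3-\tau}.$$

Flags are not shown and do not interrupt the play. Player 1 now knows the curve $\Phi$ with coordinates $\Phi_j(X)=\psi_j(X)+w_j(X^3-X)$. It satisfies

$$\Phi(-1)=u-1,\quad\Phi(0)=u,\quad\Phi(1)=u+1,\quad\Phi(\tau)=r.$$

Finally, he enters a polynomial $Q$ of degree at most $3m(h-1)$. If he is flagged, the score is $-m$. Otherwise, the score is 1 if player 2 is flagged or if

$$Q(\tau)=y\quad\text{and}\quad f\big(Q(-1),Q(0),Q(1)\big)\ne c,\tag{4}$$

and it is 0 in the remaining case.

The polynomial $Q^*=P_{lo}\circ\Phi$ has degree at most $3m(h-1)$ and is determined by the history of player 1. It satisfies

$$Q^*(\tau)=P_{lo}(r),\qquad f\big(Q^*(-1),Q^*(0),Q^*(1)\big)=C_{hi}(u).\tag{5}$$

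### Strategy of the Second Player

**Lemma 2.** *If $M$ rejects $\xi$, player 2 can keep the expected score of a bout at most $\kappa$.*

*Proof.* She always enters a correct $z$. As $y'$ she enters the value of $P_{lo}$ at $r$ with $r_j$ replaced by $\rho$. In step $j$ of the verdict she shows

$$c_x=P_{hi}(u_1,\dots,u_{j-1},x,d_{j+1},\dots,d_m),\qquad x=0,\dots,h-1.\tag{6}$$

Since $M$ rejects, (2) holds after the setup and throughout the bisection.

Until an inspection or the verdict begins, $(r,i,\tau)$ is uniform conditionally on the history of player 1. Indeed, each coordinate shown to him is immediately replaced by a fresh uniform one. The symbol $z=P_{mid}(r^{\rm old})$ is shown only when he already knows $r^{\rm old}$.

Suppose that he inspects. Given his history, including $g$, the elements $r_j$ and $\rho$ are both uniform. The symbols $y$ and $y'$ are the values at these elements of the same polynomial, which is determined by his history. Hence (3) has conditional mean 0. A bout that ends after $2k$ passes also scores 0.

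Now consider the verdict. The values (6) are functions of his history. For each fixed $\tau$, the observation $w_j$ is uniform because $r_j$ is. By induction, $(i,\tau,r_{j+1},\dots,r_m)$ is therefore conditionally uniform after step $j$. Condition on his final history, which determines $d,\tilde d,Q$ and $Q^*$.

If $\tilde d\ne d$, he is flagged with probability at least $1/m$, since the audit register holds $d_i$. His expected score is at most $1-m/m=0$.

If $\tilde d=d$, player 2 is never flagged and the final claim is $c=C_{hi}(u)$. By (5), condition (4) requires $Q\ne Q^*$ and $Q(\tau)=Q^*(\tau)$. This has probability at most $3m(h-1)/(p-3)\le\kappa$. □

### Strategy of the First Player

Player 2 may corrupt the fingerprint during a relocation. The score (3) is chosen so that the gains from all possible inspections telescope.

**Lemma 3.** *If $M$ accepts $\xi$, player 1 can guarantee an expected score of at least $2\kappa$ in a bout.*

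*Proof.* We first define a strategy $\sigma^0$ that never inspects. In each round, player 1 privately draws $J$ uniformly from $\{1,\dots,2k\}$. He opens every attempt before the $J$-th, disputing if $z$ was incorrect and passing otherwise. If attempt $J$ is reached, he accepts. In the verdict he enters $\tilde d=d$, selects the first value that differs from (6) if there is one, and enters $Q=Q^*$. Fix any strategy of player 2.

*The claim stays false.* Initially $c\ne P_{hi}(d)$ because $M$ accepts, and every dispute preserves this inequality. Suppose that before step $j$ of the verdict,

$$c\ne P_{hi}(u_1,\dots,u_{j-1},d_j,\dots,d_m).$$

If all values shown agree with (6), their interpolation at $d_j$ differs from $c$, and player 2 is flagged. Otherwise player 1 selects a false value, and the inequality holds for the next step. At the end, either she is flagged or $c\ne C_{hi}(u)$.

Let $Y=\mathbf 1[y=P_{lo}(r)]$, and let $Y_{\rm end}$ be its value at the verdict. Player 1 is never flagged, so by (5) the score of $\sigma^0$ is at least $Y_{\rm end}$.

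*Incorrect entries are rarely accepted.* Condition on the play before a round, and fix the randomness of chance and of player 2. Consider the run of that round in which player 1 opens every attempt until he finds an incorrect one. Let $J^*$ be the index of that attempt, if it exists. The actual round agrees with this run up to his decision in attempt $J$. Hence he accepts an incorrect entry only if $J=J^*$, which has probability at most $1/(2k)$. The number $F$ of incorrect entries accepted in the bout thus satisfies $\mathbb E F\le1/2$.

*Inspections account for all other losses.* Under $\sigma^0$ there are at most $k(2k-1)m<2k^3$ relocation steps. For $1\le s<2k^3$, let $X_s$ be the value of $Y$ before the $s$-th step minus its value afterwards, with $X_s=0$ if that step does not occur. The indicator $Y$ starts at 1. Outside relocation steps, it decreases only when an incorrect entry is accepted. Therefore

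$$Y_{\rm end}+\sum_sX_s\ge1-F.\tag{7}$$

Let $\sigma^s$ follow $\sigma^0$ except that it inspects in the $s$-th relocation step, entering the restriction of $P_{lo}$ to the line shown. Both $\rho$ and $y'$ are fixed before this decision, and until then the play is the same as under $\sigma^0$. The score (3) thus equals $X_s$. If the step does not occur, the score is nonnegative. In both cases it is at least $X_s$.

Player 1 privately picks one of $\sigma^0,\dots,\sigma^{2k^3-1}$ uniformly. By (7), his expected score is at least $(1-\mathbb EF)/(2k^3)\ge1/(4k^3)=2\kappa$. By perfect recall, this mixture is equivalent to a behavioral strategy. □

### The Discounted Game

**Theorem 3.** *Fix a deterministic one-tape machine $M$ and $\delta>0$. Suppose that $M$ halts on an input $\xi$ of length $n$ within $2^k$ steps and $\ell$ cells, where $2\le n\le\ell\le2^k$. There is a one-sided POSG with*

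$$\ell\le N\le\ell^{1+\delta}k^{O(1)},\qquad D\le k^{O(1)},$$

*whose value is at least $0.9$ if $M$ accepts and at most $0.1$ if $M$ rejects. Each entry of its tables is computable from $(\xi,\ell,k)$ in time $\mathrm{poly}(n,k)$ and space $O(\log\ell+\log k)$. The implied constants depend only on $M$ and $\delta$.*

*Proof.* Play $B=32k^2/\kappa^2$ bouts with fresh chance moves, keeping the total score in the state. If the final total is at least $3\kappa B/2$, the game enters an absorbing state with reward $1-\gamma$. Otherwise it enters an absorbing state with reward 0. All other rewards are 0.

Scores lie in an interval of length $m+1\le2k$. Lemmas 2 and 3 apply to each bout conditionally on the earlier ones. By the Azuma–Hoeffding inequality, the player favored by the relevant lemma loses with probability at most $\exp(-\kappa^2B/(8k^2))=e^{-4}$.

We implement the rules with one field element or one decision per stage. The action of the player who is not moving is ignored, and a meaningless action is read as a fixed default. Vectors are drawn and shown one coordinate at a time. The polynomials $g$ and $Q$ are entered one coefficient at a time and evaluated by Horner's rule at the two or four points needed. The interpolation in the verdict is a running sum.

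Thus the state consists of $r$ and a constant number of registers, each with $k^{O(1)}$ possible values. The bounds on $N$ follow from $p^m\ge\ell$ and (1). The sets of actions and observations have size $k^{O(1)}$, and absorption occurs within $T_0=k^{O(1)}$ stages.

Take $\gamma=1-1/(100T_0)$, so that $\gamma^{T_0}\ge0.99$. The value is at least $0.99(1-e^{-4})>0.9$ if $M$ accepts, and at most $e^{-4}<0.1$ otherwise.

Every transition performs elementary arithmetic on the registers, except for the evaluation of $P_0(r)$. Since the blank is 0, this is a sum of $n$ products of Lagrange basis polynomials, computable within the stated resources. □

## Lower Bound on Memory

Theorems 2 and 3 give an unconditional characterization of short games.

**Corollary 1.** *A language is decidable simultaneously in quasi-polynomial time and polynomial space if and only if it reduces in logarithmic space to distinguishing value at least $0.9$ from value at most $0.1$ in a short family of one-sided POSGs.*

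*Proof.* One direction is Theorem 2. For the other, pass to a one-tape machine, which changes space by a constant factor and time polynomially. Then apply Theorem 3 with $\ell=n^{O(1)}$ and $k=(\log n)^{O(1)}$. □

In particular, short games are P-hard at constant precision, although both subclasses in Theorem 1 need only polylogarithmic memory.

The corollary would also follow from a reduction with $\ell^{O(1)}$ states. The exponent $1+\delta$ gives more. A solver that saves any power of $N$ shortens the tape of every machine covered by Theorem 3, and it can then be applied to the resulting machine again. Write $\mathsf E=\mathsf{DTIME}(2^{O(n)})$.

**Theorem 4.** *Suppose that, for some $\delta>0$, short one-sided POSGs have a solver with precision $1/4$, time $2^{\mathrm{poly}(D)}$ and memory $N^{1-\delta}\,\mathrm{poly}(D)$. Then $\mathsf E\subseteq\mathsf{DSPACE}(2^{\beta n})$ for every $\beta>0$.*

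*Proof.* Decrease $\delta$ so that $1/\delta$ is an integer greater than 1. For rational $\beta>0$, let $\mathcal C(\beta)$ be the class of languages decidable simultaneously in time $2^{\mathrm{poly}(n)}$ and space $2^{\beta n}\mathrm{poly}(n)$.

Take a language in $\mathcal C(\beta)$ and a one-tape machine for it. Theorem 3, with the same $\delta$, produces short games with $D=\mathrm{poly}(n)$ and $N\le2^{(1+\delta)\beta n}\mathrm{poly}(n)$. Run the solver on such a game, computing each table entry when it is requested. Comparing the output with $1/2$ decides the language in time $2^{\mathrm{poly}(n)}$ and space $2^{(1-\delta)(1+\delta)\beta n}\mathrm{poly}(n)$. Hence

$$\mathcal C(\beta)\subseteq\mathcal C\big((1-\delta^2)\beta\big).$$

Every language in $\mathsf E$ lies in some $\mathcal C(\beta_0)$. Finitely many applications of this inclusion bring the exponent below any given positive number. □

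That $\mathsf E$ requires exponential space is a standard hardness assumption; Antunes and Fortnow (2009), for example, use a stronger form of it. The best general simulation known to us puts time $t$ in space $O(\sqrt{t\log t})$ (Williams 2025), which only halves the exponent.

The conclusion of Theorem 4 would also prove $\mathsf P\ne\mathsf{PSPACE}$. If these classes were equal, padding would give $\mathsf E=\mathsf{DSPACE}(2^{O(n)})$, and the conclusion would contradict the space hierarchy theorem. On the other hand, an unconditional version of our lower bound would, by Theorem 2, separate quasi-polynomial time from polylogarithmic space.

## Conclusions

We have determined how the memory needed to solve short one-sided POSGs grows with the number of states. It is polylogarithmic if the opponent or the observations are absent. With both present, $N^{1+o(1)}$ bits suffice in quasi-polynomial time, and the exponent is optimal if $\mathsf E$ requires exponential space. Under that assumption, every such solver needs nearly as much memory as one full belief, whatever representation it uses.

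Our games are designed for the worst case, and their horizons are large polynomials in $\log N$. The results leave room for compact representations in structured domains. It remains open whether search games on graphs, whose traces give player 1 nontrivial observations, already require almost linear memory.
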